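# STABILITY COSTS COMPUTE: THE PRICE OF ANSWER PRESERVATION IN TEST-TIME SCALING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Best-of-N selection can discard correct answers at every doubling of its budget, even while its accuracy rises. We determine, up to absolute constants, how much computation it takes to stop this. A wrapper may rerun any test-time method and compare final answers, but it sees no labels. On every input, over $L$ doublings, it must stay within $\varepsilon$ of the method's accuracy. Its expected number of lost correct answers may exceed the total decline of that input's accuracy curve by at most $\alpha$. The least factor by which it must multiply expected compute is

$$\Theta\!\left(\frac1\varepsilon\log\Big(1+\frac{\varepsilon L}{\alpha}\Big)\right),$$

however many wrong answers there are. For $N=2^L$, this is of order $(\log N)/\alpha$ with no accuracy loss, and of order $\log\log N$ for fixed positive $\varepsilon$ and $\alpha$. When accuracy is nondecreasing, the wrapper never withdraws a correct answer, except with probability $\alpha$. The lower bound persists for best-of-N with two answers and a monotone verifier, for overheads up to order $\sqrt N$. Policies that use only verifier scores need a factor $\Omega(N)$.

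## 1 INTRODUCTION

More inference compute often buys more accuracy (Snell et al., 2024; Brown et al., 2024), but it need not preserve the answers already obtained. Anonymous (2027) established a persistent form of this failure for nested best-of-N. In one of their examples, accuracy climbs toward 80% while each doubling destroys a correct answer in about 8% of runs. The expected number of losses therefore grows without bound. Their gated policy, COMPUTEGUARD, reduces losses by also giving up repairs. Its certificate needs labeled data and covers one endpoint under one input distribution.

We ask whether this conflict between accuracy and preservation is intrinsic. Two approaches suggest that compute can resolve it. One couples each answer exactly to the next, which is possible from samples alone (Lee, 2026). Small coupling errors then accumulate, and we show that the overhead must grow linearly in the number of doublings. The other estimates answer probabilities to within $\varepsilon$ before acting, which takes order $\varepsilon^{-2}$ runs. Neither identifies the price of preservation.

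Our construction maintains a hidden proposal whose law is exactly that of the underlying method. The proposal carries a random height, which is compared with its answer's probability at each budget. Neither number is ever computed. The proposal is displayed only after it clears a stricter comparison. A displayed answer can then be lost only through a real decline in its probability or an exponentially rare test error.

There are three contributions. First, we prove lower bounds for adaptive policies, including a linear overhead for every policy that uses only scores (Section 3). Second, we determine the frontier between accuracy, preservation and compute, uniformly in its parameters (Section 4). Third, we give the wrapper that attains it, with guarantees for each input over an unlimited horizon (Sections 5 and 6).

## 2 CUMULATIVE CORRUPTION AND THE WRAPPER MODEL

Fix an input with correct answer $y^\star$ in a countable set $\mathcal Y$ of parsed final answers. A *method* is a sequence of laws $p_0,p_1,\dots$ on $\mathcal Y$. A run at level $k$ costs $2^k$ and returns an independent draw from $p_k$. Its accuracy is $A_k=p_k(y^\star)$. The run may use best-of-$2^k$, self-consistency (Wang et al., 2023), a listwise judge, search or sequential revision.

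A *wrapper* makes runs adaptively and announces $Y_0,Y_1,\dots$ in order. It knows neither the laws nor $y^\star$. It may announce $\bot$, meaning no answer, which counts as wrong. Let $T_k$ be its total cost when $Y_k$ is announced. Define *cumulative corruption* and *total decline* by

$$H_L=\sum_{k=1}^L\mathbb P(Y_{k-1}=y^\star,\ Y_k\ne y^\star),\qquad D_L=\sum_{k=1}^L(A_{k-1}-A_k)_+ .\tag{1}$$

The quantity $H_L$ bounds the probability of ever losing a correct answer through level $L$. It therefore also bounds the paired corruption between any two of these levels. Corruption minus repair equals the drop in accuracy, so a wrapper with accuracies exactly $A_k$ has $H_L\ge D_L$.

A wrapper has *overhead* $c\ge1$, *slack* $\varepsilon$ and *excess* $\alpha$ if

$$\mathbb ET_k\le c\,2^k,\qquad \mathbb P(Y_k=y^\star)\ge A_k-\varepsilon\quad(0\le k\le L),\qquad H_L\le D_L+\alpha.\tag{2}$$

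Let $c^\star(L,\varepsilon,\alpha)$ be the infimum of overheads for which one wrapper satisfies (2) for every method and every $y^\star$. Since its behavior cannot depend on $y^\star$, zero slack forces $Y_k\sim p_k$. Write $N=2^L$ and

$$\Phi(L,\varepsilon,\alpha)=\frac1\varepsilon\log\Big(1+\frac{\varepsilon L}\alpha\Big),\qquad \Phi(L,0,\alpha)=\frac L\alpha .\tag{3}$$

Throughout, $C$ and $\kappa$ are positive absolute constants that may change between occurrences.

**Monotone candidate model.** Some of our lower bounds hold in a small subclass $\mathcal M$ of the model of Anonymous (2027). Candidates are i.i.d., each with a uniform score $U\in[0,1]$ and an answer in $\{0,1\}$. Either answer may be correct, and the correctness probability $q(u)$ at score $u$ is nondecreasing. The benchmark is best-of-$2^k$, so

$$A_k=\int_0^1 2^ku^{2^k-1}q(u)\,du,\qquad D_L=0.$$

A *policy* reads individual candidates at unit cost. Every wrapper around best-of-N is such a policy, using successive blocks of one candidate stream.

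## 3 WHAT LIMITED COMPUTE CANNOT PRESERVE

Call a policy *score-only* if it announces the answer of a generated candidate $I_k$, or $\bot$, and chooses $I_k$ and $T_k$ using only scores and private randomness. Nested best-of-N, random widths and COMPUTEGUARD within a fixed setting all have this form.

**Proposition 1 (Scores alone require linear overhead).** *Let $\varepsilon,\alpha\le1/32$. Suppose that, throughout $\mathcal M$, a score-only policy has overhead $c$, slack $\varepsilon$, and probability at most $\alpha$ of ever losing a correct answer. Then $c\ge N/3$.*

*Proof.* The law of the selected indices does not depend on $q$. Take $q\equiv1/2$. Slack gives $\mathbb P(I_0=\bot)\le2\varepsilon$. Given $I_0\ne\bot$ and $I_L\ne I_0$, a correct answer is lost with probability at least $1/4$. Hence $I_L=I_0\ne\bot$ with probability at least $1-2\varepsilon-4\alpha$.

Now take $q(u)=\mathbf 1\{u>1-1/N\}$, for which $A_L\ge1-1/e>5/8$. By Wald's identity, the first $T_0$ candidates include a correct one with probability at most $c/N$. Thus $5/8-\varepsilon\le c/N+2\varepsilon+4\alpha$. □

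Such a policy must spend a constant fraction of the final budget before its first announcement. Comparing answers helps, but it has a statistical limit.

We use two standard facts. For an adaptive experiment stopped at an announcement, the relative entropy $\mathrm{KL}(Q\|P)$ of its history is a sum over sources. Each term is the $Q$-expected number of draws times the relative entropy of one draw (see Kaufmann et al., 2016). Also, for bounded functions $\xi$ of that history, the Donsker–Varadhan inequality gives

$$\lambda\,\mathbb E_Q\xi\le \mathrm{KL}(Q\|P)+\log\mathbb E_Pe^{\lambda\xi}.\tag{4}$$

A coin with bias $1/2+\Delta$ has relative entropy at most $4\Delta^2$ from a fair coin.

**Proposition 2 (The cost of one doubling).** *Let $\varepsilon\le1/16$ and $c\ge1$. Suppose that, on every two-answer instance, a wrapper has $\mathbb ET_k\le c2^k$ and slack $\varepsilon$ at levels $k-1$ and $k$. When all the laws $p_j$ are uniform on $\{0,1\}$,*

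$$\mathbb P(Y_{k-1}=1,\ Y_k\ne1)\ge\frac{e^{-4-64\varepsilon c}}{16c}.\tag{5}$$

*Proof.* Let $P$ be the uniform instance and $E$ the event in (5). Put $\Delta=4\varepsilon+1/(4c)\le1/2$. Obtain $Q$ by changing only level $k$, so that $p_k(0)=1/2+\Delta$. Slack for the two possible correct answers gives

$$Q(Y_{k-1}=1)\ge\tfrac12-\varepsilon,\qquad Q(Y_k=1)\le\tfrac12-\Delta+\varepsilon.$$

Hence $Q(E)\ge\Delta/2$. At most $c$ level-$k$ runs are made in expectation, so the relative entropy is at most $4\Delta^2c$. Apply (4) to $\mathbf 1_E$ with $\lambda=16\Delta c$. Since $\log\mathbb E_Pe^{\lambda\mathbf 1_E}\le P(E)\lambda e^\lambda$, we obtain $\Delta/2\le\Delta/4+P(E)e^\lambda$. This implies (5). □

That argument uses an answer whose probability falls. One might hope that a promise of a monotone verifier, together with access to individual scores, would remove the obstruction. It does not.

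**Proposition 3 (The obstruction survives a monotone verifier).** *Let $\varepsilon\le1/64$ and $0<\alpha\le1$. Suppose a policy has overhead $c$ and slack $\varepsilon$ throughout $\mathcal M$.*

1. *If $H_L\le\alpha$ throughout $\mathcal M$, then $c\ge\kappa\min\{\Phi(L,\varepsilon,\alpha),\sqrt N\}$.*
2. *If only the probability of any loss is bounded by $\alpha\le1/32$, then still $c\ge(1/8-o(1))\log L$ as $L\to\infty$.*

The proof, in Appendix A, hides a change in the top $2^{-k}$ fraction of scores. A policy may begin reacting before level $k$, but its evidence at earlier levels is geometrically weaker. Some cap in terms of $N$ is necessary, because a policy could run best-of-$N$ at once and keep its answer.

## 4 THE FRONTIER AND THE SCALE OF OVERHEAD

**Theorem 1 (The price of preservation).** *For all $L\ge1$, $0\le\varepsilon\le1/16$ and $0<\alpha\le1$,*

$$\kappa\,\Phi(L,\varepsilon,\alpha)\le c^\star(L,\varepsilon,\alpha)\le C\,\Phi(L,\varepsilon,\alpha).\tag{6}$$

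*The lower bound needs only two answers. The upper bound holds for any countable answer set.*

The upper bound comes from a construction that does not need to know $L$.

**Theorem 2 (Preservation over an unlimited horizon).** *Let $(b_k)$ and $(m_k)$ be nondecreasing sequences of positive integers. Algorithm 1 produces proposals $X_k$ and announcements $Y_k$ with $\mathbb ET_k\le Cb_km_k2^k$. For every method, every $y^\star$, and all $k$ and $L$,*

$$\mathbb P(Y_k=y^\star)\ge A_k-\frac C{m_k},\qquad H_L\le D_L+C\sum_{j=0}^L\frac{e^{-b_j}}{m_j}.\tag{7}$$

*The proposals satisfy $X_k\sim p_k$ exactly. Announcing them instead gives $H_L\le D_L+C\sum_{j=0}^L1/m_j$.*

*Proof of Theorem 1.* If $\varepsilon L\le\alpha$, announce the proposals with $b_k=1$ and $m_k=\lceil2CL/\alpha\rceil$. The overhead is $O(L/\alpha)$, which is $O(\Phi)$ in this range.

Otherwise take $m_k=\lceil C/\varepsilon\rceil$ and $b_k=\lceil\log(2\varepsilon L/\alpha)\rceil$. By (7), the slack is at most $\varepsilon$ and the excess is at most $(L+1)\varepsilon e^{-b_0}\le\alpha$. The overhead is again $O(\Phi)$.

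For the lower bound, sum (5) over $k$ on the uniform instance, where $D_L=0$. For absolute constants $a,a'>0$, this gives

$$c\,e^{a'\varepsilon c}\ge aL/\alpha.\tag{8}$$

The case $\varepsilon=0$ is immediate. Otherwise, $xe^x\le e^{2x}-1$ yields $2a'\varepsilon c\ge\log(1+aa'\varepsilon L/\alpha)$. Concavity of the logarithm gives $c\ge\kappa\Phi$. □

At zero slack, the overhead is of order $L/\alpha$. At slack $\varepsilon=\alpha$, it falls to order $\log(1+L)/\alpha$. Tolerating as much accuracy loss as excess corruption thus reduces the dependence on $L$ exponentially, with no worsening in $\alpha$.

**Corollary 1 (Correct answers can be kept forever).** *Let $0<\alpha\le1$, and let $\varepsilon_k\in(0,1]$ be nonincreasing. One wrapper has slack $\varepsilon_k$ and overhead $O(\varepsilon_k^{-1}\log((k+2)/\alpha))$ at every level $k$, with $H_L\le D_L+\alpha$ for all $L$. On every input with nondecreasing accuracy,*

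$$\mathbb P(\exists\, j<k:\ Y_j=y^\star,\ Y_k\ne y^\star)\le\alpha.\tag{9}$$

*For nondecreasing $c_k\ge1$, zero slack and bounded excess over all horizons are attainable at overhead $O(c_k)$ if and only if $\sum_k1/c_k<\infty$.*

*Proof.* Use $m_k=\lceil C/\varepsilon_k\rceil$ and $b_k=\lceil\log((k+1)(k+2)/\alpha)\rceil$ in (7). For the last claim, announce the proposals with $b_k=1$ and $m_k=\lceil c_k\rceil$. Necessity follows by summing (5). □

**Removable and intrinsic turnover.** For $q(u)=0.2+0.6u$, nested best-of-N has $H_L\sim0.08L$ (Anonymous, 2027). With $\varepsilon_k\to0$, Corollary 1 reaches limiting accuracy at least $0.8$ with $H_\infty\le\alpha$.

It also reverses the ranking of that paper's two matched populations. The population with $q\equiv1/2$ has corruption $1/8$ at every doubling, but its total decline is zero. The equal mixture of $q(u)=u$ and $q(u)=1-u$ has vanishing doubling corruption, but its mean total decline tends to $1/4$. If per-input accuracy is to be retained exactly, only the first population can be made nearly free of corruption.

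## 5 CARRYING A PROPOSAL ACROSS BUDGETS

If the laws were known, we could hold a point $(y,u)$ uniformly distributed under the graph of $p_{k-1}$, and keep it whenever $u\le p_k(y)$. Answer $y$ would be dropped with probability exactly $(p_{k-1}(y)-p_k(y))_+$.

With samples alone, the height is unavailable and comparisons make errors. We represent the height implicitly and choose its distribution to match the test's errors exactly. The required test is constructed in Appendix A.

**Lemma 1 (A normalized comparison test).** *There is an absolute power of two $K\ge4$ with the following property. For integers $b\ge1$ and $J$ with $\delta=2^{-J}\le1/K$, there are a sequential test on i.i.d. signs and a known number $z\in[3/4,5/4]$. Let $\psi(v)$ be the pass probability when the odds of $-1$ to $+1$ are $zv$. Then*

$$\int_0^\infty\psi(v)\,dv=1,\qquad v\psi(v)\le C,\tag{10}$$

$$\int_0^{1-K\delta}(1-\psi(v))\,dv+\int_{1+K\delta}^\infty\psi(v)\,dv\le C\delta e^{-b}.\tag{11}$$

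*The expected number $S(x)$ of signs used at odds $e^x$ satisfies*

$$\sup_{|x|\ge1}S(x)+\int_{-1}^1S(x)\,dx\le Cb2^J.\tag{12}$$

Thus $\psi$ is both a pass probability and a known probability density.

**Pilots.** At level $k$, make $b_km_k$ runs, and let $n_k(y)$ count answer $y$. Call $y$ *active* if $n_k(y)\ge Kb_k$. An active answer receives the test of Lemma 1 with $b=b_k$ and $J=\lfloor\log_2(n_k(y)/b_k)\rfloor$. Write $\psi_{k,y}$, $z_{k,y}$ and $\delta_{k,y}$ for its parameters. All other runs are independent of the pilots.

**Tickets.** A *fresh level-$j$ ticket* is a triple $(y,j,v)$. Draw $y\sim p_j$. If $y$ is active at level $j$, draw $v$ from the density $\psi_{j,y}$. Otherwise set $v=\infty$. The ticket's *height* is $u=v\,p_j(y)$, which the algorithm never learns.

**Duels.** A ticket $(y,j,v)$ automatically fails its *duel* against level $k$ if $v=\infty$ or $y$ is inactive at level $k$. Otherwise, set $s=z_{k,y}$ and repeat the following trial:

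- With probability $1/(1+sv)$, run level $k$ and emit $+1$ if it returns $y$.
- With the remaining probability, run level $j$ and emit $-1$ if it returns $y$.

Feed the emitted signs to the test assigned to $(k,y)$. Their odds are $su/p_k(y)$. Given the pilots, the duel therefore passes with probability

$$f_k(y,u)=\psi_{k,y}\big(u/p_k(y)\big),\tag{13}$$

where $f_k=0$ in the automatic cases. This probability depends on the ticket only through $(y,u)$. Under a fresh level-$k$ ticket, that pair has law

$$\Lambda_k(y,du)=f_k(y,u)\,du+p_k(y)\,\mathbf 1\{y\text{ inactive at }k\}\,\mathrm{Dirac}_\infty(du).\tag{14}$$

The same function $f_k$ appears in (13) and (14). This makes the following update exact.

**Proposition 4 (Exact transport of tickets).** *Condition on the pilots, and suppose the held ticket has answer and height distributed as $\Lambda_{k-1}$. Keep it if it passes a duel against level $k$. Otherwise, draw fresh level-$k$ tickets until one fails a duel against level $k-1$, and hold that one. The result has law $\Lambda_k$. The expected counting measure of all fresh tickets drawn is at most $\Lambda_k$.*

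*Proof.* Kept tickets have subprobability density $f_{k-1}f_k$. Let its total mass be $1-\beta$, so that the loop is entered with probability $\beta$. A fresh ticket that fails has subprobability law $\Lambda_k-f_kf_{k-1}\,du$, also of mass $\beta$. If $\beta=0$, the claims follow at once. Otherwise the loop contributes exactly that subprobability law, and the two parts sum to $\Lambda_k$. The $i$th fresh ticket is drawn with probability $\beta(1-\beta)^{i-1}$, independently of its value. These probabilities sum to one. □

## 6 REPLACING AN INCUMBENT AFTER CONFIRMATION

A ticket whose height is near $p_k(y)$ may be evicted by noise at any level. To avoid displaying such tickets, we use a *confirmation*. This is a fresh duel against level $k$ with the larger multiplier $s=z_{k,y}/(1-9K\delta_{k,y})$. It also fails automatically if $18K\delta_{k,y}>1$. Its pass probability is

$$\gamma_k(y,u)=\psi_{k,y}\!\left(\frac{u}{(1-9K\delta_{k,y})\,p_k(y)}\right),\tag{15}$$

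with $\gamma_k=0$ in the automatic cases.

> **Algorithm 1. Hold and confirm**
>
> Input: a method and sequences $(b_k)$, $(m_k)$. Set $Y_{-1}=\bot$. For $k=0,1,\dots$:
>
> 1. Run the level-$k$ pilot.
> 2. If $k=0$, hold a fresh ticket. Otherwise update the held ticket as in Proposition 4. Let $X_k$ be its answer.
> 3. Run a confirmation. Announce $Y_k=X_k$ if it passes, and $Y_k=Y_{k-1}$ otherwise.

From now on, fix $y=y^\star$ and suppress it. The reference height $r_k=A_k-4K/m_k$ separates the two tests: confirmations above it and evictions below it are both rare.

**Lemma 2 (Errors around the reference height).** *With expectation taken over the level-$k$ pilot,*

$$\mathbb E\int_0^\infty f_k\gamma_k\,du\ge A_k-\frac C{m_k},\tag{16}$$

$$\mathbb E\int_0^\infty\Big[f_k\gamma_k\mathbf 1\{u\ge r_k\}+(1-f_k)\mathbf 1\{u<r_k\}\Big]du\le\frac{Ce^{-b_k}}{m_k}.\tag{17}$$

Appendix A proves this lemma and the cost bound in Theorem 2.

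*Proof of the remaining claims of Theorem 2.* By Proposition 4, the held ticket has law $\Lambda_k$ given the pilots. Hence $X_k\sim p_k$. The left side of (16) is the probability that $X_k=y^\star$ and is confirmed. This proves the accuracy bound.

For $j<i\le L$, say that an *episode* occurs on $[j,i]$ if a ticket with answer $y^\star$ is confirmed at $j$, survives without confirmation at $j+1,\dots,i-1$, and is evicted at $i$.

Suppose $Y_{k-1}=y^\star\ne Y_k$. The last successful confirmation before $k$, at some level $j$, concerned a ticket with answer $y^\star$. That ticket has been evicted by level $k$, so an episode starts at $j$. Distinct losses give distinct $j$. The number of losses is therefore at most the number of episodes.

Given the pilots, duels use fresh runs and have pass probabilities determined by the height. The expected number of episodes is thus

$$\int_0^\infty\sum_{0\le j<i\le L}f_j\gamma_j\Big[\prod_{j<t<i}f_t(1-\gamma_t)\Big](1-f_i)\,du.\tag{18}$$

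Fix $u$. At each level $t$, draw an independent letter $\mathsf C$, $\mathsf N$ or $\mathsf E$, with respective probabilities $f_t\gamma_t$, $f_t(1-\gamma_t)$ and $1-f_t$. The integrand in (18) is the expected number of words $\mathsf{CN\cdots NE}$, where the run of $\mathsf N$'s may be empty. Such words occupy disjoint intervals. Each word on $[j,i]$ has at least one of three features:

- Its $\mathsf C$ occurs with $u\ge r_j$.
- Its $\mathsf E$ occurs with $u<r_i$.
- We have $r_i\le u<r_j$, and hence $r_t\le u<r_{t-1}$ for some $t\in(j,i]$.

By disjointness, no letter or crossing is charged twice. Integrate over $u$ and average over the pilots. By (17), the first two features contribute at most $C\sum_te^{-b_t}/m_t$. The third contributes at most $\sum_t(r_{t-1}-r_t)_+$. Since $m_t$ is nondecreasing, this sum is at most $D_L$. This proves (7).

Finally, suppose $X_{k-1}=y^\star\ne X_k$. Either an episode occurs on $[k-1,k]$, or $X_{k-1}=y^\star$ was unconfirmed at level $k-1$. The latter has probability at most $C/m_{k-1}$ by (16). Summing proves the bound for the proposals. □

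**Starting from a given answer.** The algorithm never returns to $\bot$ after displaying an answer. It can also announce $X_0\sim p_0$ without confirmation. This permits at most one loss not charged to an episode, and only when $X_0=y^\star$ is unconfirmed. The excess bound increases by at most $C/m_0$. For $\varepsilon\le\alpha$, Theorem 1 therefore also holds when abstention is forbidden and the initial answer is a supplied level-zero run.

## 7 RELATED WORK AND LIMITATIONS

Anonymous (2027) developed the paired repair and corruption laws for nested best-of-N. We take from that paper the preservation objective and the separation of proposal from replacement. Yan et al. (2021) study negative flips across model updates. Han et al. (2026) characterize label-free procedures that dominate a single query in expected accuracy, a requirement on marginals rather than trajectories.

The closest technical work is Lee (2026), which couples one retained draw to a second unknown law using only samples. It determines the optimal mismatch under a hard cap and sharp mean-budget rates for power laws. It also uses pilots to allocate effort among answers, the cancellation that pays for our rejection loop, and stopped changes of measure. The zero-slack endpoint $L/\alpha$ is essentially what iterating such one-step bounds gives. Our advance is the frontier at every slack, which exact marginals cannot attain, together with lower bounds under a monotone verifier.

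Several other ingredients are established. Proposition 4 adapts the rejection construction of maximal couplings (Thorisson, 2000). Signs are generated by the two-coin algorithm (Gonçalves et al., 2017). Sequential comparison with a random threshold reduces expected cost in replicable testing (Hopkins et al., 2024). Separate entry and exit thresholds are the hysteresis of Schmitt (1938), and logarithmic false-alarm costs are familiar from change detection (Lorden, 1971).

**Limitations.** Compute is bounded in expectation. The constants are not optimized, and we report no experiments, so the results do not establish savings at small budgets. Final answers must be comparable for equality. With $r$ distinct correct answers, using $(\varepsilon/r,\alpha/r)$ multiplies the overhead bound by $r$ and replaces $D_L$ by the sum of their declines. We do not claim that this dependence is optimal. The wrapper does not remove real declines in accuracy. If only the probability of any loss is constrained, we determine the order $\log\log N$ for small fixed positive $\varepsilon$ and $\alpha$, but not the entire frontier.

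## 8 CONCLUSION

Corruption beyond the decline of an input's accuracy curve can be made arbitrarily small without labels, for any test-time method with a unique correct final answer. The necessary and sufficient overhead is of order $\varepsilon^{-1}\log(1+\varepsilon L/\alpha)$. At small fixed tolerances, comparing answers reduces the price of preservation from linear in $N$ to $\log\log N$.

## A ADDITIONAL PROOF DETAILS

**The comparison test (Lemma 1).** At stage $t=0,\dots,J$, draw

$$a_t=8\cdot4^t(b+J-t)$$

fresh signs and compute their mean. Stop if $t=J$, or if the mean has absolute value at least $2^{-t}$. On stopping, pass exactly when the mean is positive.

Let $\phi(v)$ be the pass probability at odds $v$, which is an explicit rational function. Define the error probability by $\operatorname{err}(x)=\phi(e^x)$ for $x\ge0$, and $\operatorname{err}(x)=1-\phi(e^x)$ for $x<0$.

Put $\rho(x)=1/\cosh(x/2)$. Relative to fair signs, a batch of $a$ signs with sum $\sigma$ has likelihood ratio $\rho(x)^ae^{-x\sigma/2}$. An erroneous decision has $x\sigma\ge0$, so this ratio is at most $\rho(x)^a$. For $t<J$, Hoeffding's inequality bounds the fair probability of crossing a specified boundary by $e^{-4(b+J-t)}$. Consequently,

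$$\operatorname{err}(x)\le\rho(x)^{a_J}+\sum_{t<J}e^{-4(b+J-t)}\rho(x)^{a_t}.\tag{19}$$

We have $e^{|x|}\le4\rho(x)^{-2}$ and $\rho(x)\le(1+x^2/8)^{-1}$. Bernoulli's inequality therefore gives, for $a\ge4$,

$$\int_{\mathbb R}e^{|x|}\rho(x)^a\,dx\le\int_{\mathbb R}\frac{4\,dx}{1+(a-2)x^2/8}\le\frac C{\sqrt a}.\tag{20}$$

After integration against $e^{|x|}$, the sum in (19) contributes at most $C\delta e^{-4b}$, and the first term contributes at most $C\delta$. For $|x|\ge2\delta$, we also have

$$\rho(x)^{a_J/2}\le(1+\delta^2/2)^{-4b/\delta^2}\le e^{-b}.$$

Applying (20) to the other factor $\rho^{a_J/2}$ yields, for an absolute $C_1$,

$$\int_{\mathbb R}e^{|x|}\operatorname{err}(x)\,dx\le C_1\delta,\qquad\int_{|x|\ge2\delta}e^{|x|}\operatorname{err}(x)\,dx\le C_1\delta e^{-b}.\tag{21}$$

Set $z=\int_0^\infty\phi$ and $\psi(v)=\phi(zv)$. Then $\int\psi=1$, and $|z-1|\le C_1\delta$ by (21). Choose a power of two $K\ge4C_1+4$. For $\delta\le1/K$, this gives $z\in[3/4,5/4]$.

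If $v\le1-K\delta$, then $\log(zv)\le(C_1-K)\delta\le-2\delta$. If $v\ge1+K\delta$, then $\log(zv)\ge(K/2-2C_1)\delta\ge2\delta$. Thus (11) follows from (21) by substituting $x=\log(zv)$. Also, (19) gives $\operatorname{err}\le2\rho^8$, so $e^x\phi(e^x)\le8$ for all $x$. This completes (10).

For the sample count, let $\theta=|\tanh(x/2)|$ be the absolute mean of one sign. Stage $t\ge1$ is reached only if the preceding batch mean has absolute value below $2^{1-t}$. If $\theta\ge2^{2-t}$, Hoeffding's inequality bounds that probability by $e^{-a_{t-1}\theta^2/8}\le e^{-4^t\theta^2/2}$. In all cases, including $t=0$, the probability of reaching stage $t$ is at most $e^{8-4^t\theta^2/2}$. Hence

$$S(x)\le C\sum_{t=0}^J4^t(b+J-t)e^{-4^t\theta^2/2}.$$

Now $\theta^2\ge\min\{x^2,1\}/5$. For $|x|\ge1$, the bound is at most $C(b+J)$. Its integral over $[-1,1]$ is at most $C\sum_{t\le J}2^t(b+J-t)\le Cb2^J$. This proves (12). □

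**Pilot errors (Lemma 2).** Drop the level index and write $p=A_k$. The pilot count is $n\sim\mathrm{Bin}(bm,p)$, and $r=p-4K/m$. For every pilot, $\int f\le p$.

Suppose first that $mp\le4K$. Then $r\le0$, so the second term in (17) vanishes. Confirmation is possible only if $n\ge18Kb$. Since $\mathbb Ee^n\le e^{(e-1)bmp}$, this event has probability at most $e^{-b}$. The first term in (17) is therefore at most $4Ke^{-b}/m$.

Now suppose $mp>4K\ge16$. Call the pilot *good* if $bmp/2\le n\le2bmp$. Chernoff bounds give

$$p\,\mathbb P(\text{not good})\le2pe^{-bmp/8}\le\frac{2e^{-b}}m\,(mp)e^{-mp/16}\le\frac{Ce^{-b}}m.\tag{22}$$

Both integrals in (17) are at most $p$, so (22) handles the other pilots. On a good pilot the answer is active. Since $b/n\le\delta<2b/n$,

$$\frac1{2m}\le p\delta\le\frac4m.\tag{23}$$

The upper bound implies $r\le(1-K\delta)p$. When $\gamma$ is not identically zero, the lower bound implies

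$$r\ge(1-8K\delta)p\ge(1+K\delta)(1-9K\delta)p.$$

Applying (11) to (13) and (15), we obtain

$$\int_0^r(1-f)\,du+\int_r^\infty\gamma\,du\le Cp\delta e^{-b}\le Ce^{-b}/m.$$

This proves (17).

Inequality (16) is trivial if $mp\le72K$. Otherwise a good pilot has $18K\delta\le1$ by (23). Put $u_0=(1-K\delta)(1-9K\delta)p$. Using $f\gamma\ge1-(1-f)-(1-\gamma)$ and (11),

$$\int_0^{u_0}f\gamma\,du\ge u_0-Cp\delta\ge p-C/m.$$

Together with (22), this proves (16). □

**Expected compute (Theorem 2).** Stage $k$ of Algorithm 1 has three families of duels: those of the old ticket, those of fresh tickets, and the confirmation. Each family is run against one level $i\in\{k-1,k\}$.

Condition on the pilots. Fix a family and an answer $y$ active at level $i$. By Proposition 4, the expected counting measure of its finite-height tickets has two properties:

- Its height density is at most one. Its mass is at most $w(y)$, where $w=p_{k-1}$ for the first family and $w=p_k$ for the others.
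- Tickets created at level $j\le k$ have $v$-density at most $p_j(y)\psi_{j,y}(v)$. They are among the fresh level-$j$ tickets, and each appears at most once in the family.

Write $p=p_i(y)$, $n=n_i(y)$ and $x=\log(su/p)$, where $s\ge3/4$ is the duel's multiplier. By Wald's identity, one duel has expected cost

$$S(x)\,\frac{2^i+sv\,2^j}{p+su}.\tag{24}$$

The right side of (12) is at most $Cn$, because $b_i2^J\le n$.

Consider the $2^i$ term. On $|x|<1$, use the density bound and $du/(p+su)\le dx/s$. On $|x|\ge1$, use $S\le Cn$ and $p+su\ge p$. Its total contribution is at most $C2^in(1+w(y)/p)$.

For the $2^j$ term, $p_j(y)sv=su\le p+su$. Tickets created at level $j$ therefore contribute at most

$$2^j\int_0^\infty\psi_{j,y}(v)S(x)\,dv\le C2^jn.$$

Here $\int\psi_{j,y}=1$ handles $|x|\ge1$. On $|x|<1$, we use $dv=v\,dx$, (10) and (12).

Now sum over $j\le k$ and over answers, and average over the pilots. We have $\sum_yn_i(y)=b_im_i$ and $\sum_yw(y)=1$. Also, $\mathbb En_i(y)/p_i(y)=b_im_i$ whenever $p_i(y)>0$, and other answers are never active. Each family thus costs at most $Cb_km_k2^k$ in expectation.

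The pilot costs $b_km_k2^k$, and at most one fresh ticket is drawn in expectation. Summing over stages through $k$ gives $\mathbb ET_k\le Cb_km_k2^k$. □

**Monotone verifiers (Proposition 3).** Let $P$ be the instance in which answers are fair and independent of scores. It belongs to $\mathcal M$ with either answer correct. For $0<\Delta\le1/2$, let $Q$ return answer $0$ with probability

$$\tfrac12+\Delta\,\mathbf 1\{U>1-2^{-k}\}.$$

This instance belongs to $\mathcal M$ with $y^\star=0$, and $A_k\ge1/2+5\Delta/8$. Let $\mathrm{KL}_j$ be the relative entropy of $Q$ from $P$ for the history at announcement $j$. Slack and overhead give

$$P(Y_j=1)\ge\tfrac12-\varepsilon,\qquad Q(Y_k=1)\le\tfrac12-\tfrac58\Delta+\varepsilon,\qquad \mathrm{KL}_j\le4\Delta^2c\,2^{j-k}.\tag{25}$$

*Part 1.* Replace every $\bot$ that follows an answer by the most recent answer. This neither lowers accuracy nor raises $H_L$. Define

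$$\xi_j=\mathbf 1\{Y_{j-1}=1,Y_j=0\}-\mathbf 1\{Y_{j-1}=0,Y_j=1\},\qquad\tau_j=P(\xi_j\ne0).$$

Applying the hypotheses to both answers under $P$ gives $\sum_j\tau_j\le2\alpha$ and $P(Y_0=\bot)\le2\varepsilon$. If $R$ indicates a move from $\bot$ to $1$ by level $k$, then

$$\mathbf 1\{Y_k=1\}=\mathbf 1\{Y_0=1\}+R-\sum_{j=1}^k\xi_j,\qquad\mathbb E_PR\le2\varepsilon.$$

Take $\Delta\ge32\varepsilon$ and $2^k\ge128c$. Pinsker's inequality bounds $|P(Y_0=1)-Q(Y_0=1)|$ by $\Delta/8$. Hence (25) implies

$$\sum_{j=1}^k(\mathbb E_Q\xi_j-\mathbb E_P\xi_j)\ge\tfrac58\Delta-4\varepsilon-\tfrac18\Delta\ge\tfrac38\Delta.\tag{26}$$

For $\lambda>0$, we have $e^{\lambda\xi_j}\le1+\lambda\xi_j+\lambda^2e^\lambda\xi_j^2/2$. Thus (4) gives

$$\mathbb E_Q\xi_j-\mathbb E_P\xi_j\le \mathrm{KL}_j/\lambda+\tau_j\lambda e^\lambda/2.$$

Use $\lambda=56\Delta c\,2^{(j-k)/2}$ in the $j$th term. Since $\sum_{i\ge0}2^{-i/2}<7/2$, the entropy terms total at most $\Delta/4$. Combining this with (26),

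$$\sum_{j=1}^k2^{(j-k)/2}\tau_j\ge\frac{e^{-56\Delta c}}{224c}.\tag{27}$$

If $c>\sqrt N/128$, there is nothing to prove. Otherwise (27) holds for at least $L/2$ values of $k\le L$. Summing over them gives

$$7\alpha\ge\frac{L\,e^{-56\Delta c}}{448c}.$$

Set $\Delta=32\varepsilon$, or let $\Delta\downarrow0$ when $\varepsilon=0$. The result has the form (8), so $c\ge\kappa\Phi$.

*Part 2.* We may assume that $c\le\log L$ and $L$ is large. Take $\Delta=1/2$ and $d=\lceil\log_2(128c)\rceil$. For multiples $k\le L$ of $d$, let $E_k$ be the event that answer $1$ is first dropped at a level in $(k-d,k]$. These events are disjoint, so one has $P(E_k)\le\alpha/\lfloor L/d\rfloor$. Use this $k$ to define $Q$.

Under $P$, with probability at least $1/2-\varepsilon-\alpha$, answer $1$ is displayed at level $k-d$ and has never been dropped. By (25) and Pinsker's inequality, this probability falls by at most $1/16$ under $Q$. Since $Q(Y_k=1)\le3/16+\varepsilon$,

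$$Q(E_k)\ge\tfrac14-2\varepsilon-\alpha\ge\tfrac18.$$

Apply (4) to $\mathbf 1_{E_k}$ with $\lambda=\log(\lfloor L/d\rfloor/\alpha)$, using $\mathrm{KL}_k\le c$. We obtain

$$c\ge\tfrac18\log\big(\lfloor L/d\rfloor/\alpha\big)-\log2.$$

Because $d=O(\log\log L)$, the right side is at least $(1/8-o(1))\log L$. □
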